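# Stochastic Tracking under Correlated Noise: Adaptation Costs Exactly One Independent Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Khodadadian (2026) bounded the error of stochastic approximation for drifting affine contractions under temporally correlated noise. That work adapts to unknown drift through extra unbiased observations of the fixed point, and leaves open whether operator observations alone suffice. We show that the answer is governed by the number $q$ of independent noise streams available to the learner. For every $q$ and every $p$-variation budget with $0<p\le2$, we determine the minimax and the adaptive tracking rates up to logarithmic factors, over an explicit range of budgets. The number of streams changes the exponent of the rate, which reaches its best value exactly when $pq\ge2$. The best adaptive rate with $q$ streams equals the minimax rate with $q-1$ streams. For squared variation, one stream permits no adaptation, even when the noise law is known, whereas two streams give the optimal rate without knowledge of the drift, noise level, correlation, or contraction factor. For path length, the corresponding number is three. We apply the method to policy evaluation in changing environments, both with a simulator and along trajectories with unknown mixing time.

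## 1 Introduction

An agent that evaluates a policy in a changing environment must keep deciding how much of its past data to trust. When recent observations disagree with its estimate, either the value function has moved or the observations are temporarily misleading. Under independent noise, a sustained disagreement is strong evidence of movement. Under correlated noise, it may be a fluctuation that has not yet ended.

Khodadadian (2026) studies this problem for affine contractions $F_t(x)=M_tx+b_t$ with contraction gap $\kappa$. The noise has variance at most $\sigma^2$, and its temporal dependence is constrained only by a covariance factor $\tau$. If the squared increments of the fixed points sum to $W$, a tuned constant stepsize has cumulative squared error of order $(\tau\sigma^2T)^{2/3}W^{1/3}\kappa^{-4/3}$. To avoid tuning, that paper scores several trackers against a bounded, unbiased observation of the current fixed point. This is a strong requirement, since the fixed point is the quantity being learned. Adaptation from operator observations alone is posed there as an open problem.

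The Gaussian benchmarks in the same paper allow $q$ queries per round, with errors that are correlated across rounds but independent across query indices. We call each index a *stream*. Parallel actors and separately seeded simulators are examples. In those benchmarks the streams are averaged, and $q$ only rescales the variance. Under the general covariance assumption, we find that $q$ determines both the exponent of the rate and the extent to which adaptation is possible.

**Our contributions.**

1. **The minimax rate for every number of streams.** We determine the optimal exponent when the $p$th powers of the target increments have a known bounded sum. Squared variation is the only case in $0<p\le2$ for which one stream is as good as many. For path length, a second stream improves $T^{1/2}$ to $T^{1/3}$ (Theorems 1 and 2).

2. **The exact price of adaptation.** An algorithm that is nearly optimal for a motionless target can do no better with $q$ streams than a tuned algorithm can with $q-1$. A single algorithm attains this limit for all $p$ and all budgets at once (Theorems 2 and 4, Corollary 5).

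3. **The role of target validation.** With one stream, constant stepsizes already give the best possible tradeoff between noise and squared variation (Corollary 3). A guarantee with a logarithmic remainder requires $T/\mathrm{polylog}(T)$ validation observations (Proposition 6). One additional operator stream replaces all of them.

4. **Applications to policy evaluation.** Two simulator calls per state and round suffice for adaptive tabular evaluation, with no common invariant distribution (Appendix E). With linear features, independent trajectories give the same exponents without knowledge of the mixing time (Appendix F).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state and discuss the results, which are proved in the appendix.

## 2 Related work

**Tracking and dynamic regret.** Hadiji, Sachs, and Guzmán (2026) control the squared tracking error of exact contractions by squared variation. Cutler, Drusvyatskiy, and Harchaoui (2023) treat stochastic gradients under drift. The closest work is Khodadadian (2026), from which we take the model, the covariance assumption, and the question.

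**Sequence estimation and adaptation.** For independent sub-Gaussian errors, Baby and Wang (2019) forecast a scalar sequence of bounded total variation with cumulative error $\widetilde O(T^{1/3})$, without knowing the variation. Linear estimators achieve only $T^{1/2}$ (Donoho and Johnstone, 1998). We show that, with one stream and only a covariance bound, *every* estimator is limited to the linear rate. Our multiscale construction follows the wavelet-thresholding tradition. The comparison of risk at one point with risk over a class follows Brown and Low (1996).

**Dependent and heavy-tailed errors.** Correlation is known to disrupt bandwidth selection (Opsomer, Wang, and Yang, 2001), and replicated curves are known to help (Hart and Wehrly, 1986). Adaptive rates are available under Gaussian or mixing assumptions (Johnstone and Silverman, 1997; Asin and Johannes, 2016). We assume neither. Averkamp and Houdré (2005) use medians of independent errors to lighten tails before thresholding, and our agreement rule uses the same principle. Our hard instances adapt the rare-event constructions of heavy-tailed mean estimation (Devroye, Lerasle, Lugosi, and Oliveira, 2016).

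**Stochastic approximation and aggregation.** Smoothing a fast recursion is the idea behind iterate averaging (Polyak and Juditsky, 1992). Combining estimators on an independent sample is classical (Nemirovski, 2000). Our online version uses the be-the-leader inequality (Kalai and Vempala, 2005) and the log-determinant bound of online ridge regression (Azoury and Warmuth, 2001).

## 3 Problem formulation

Fix $T\ge2$ and an inner-product norm on $\mathbb R^d$. The maps $F_t(x)=M_tx+b_t$ are deterministic and unknown.

**Assumption 1 (Uniform contraction).** For some $\kappa\in(0,1]$ and all $t$, $\|M_t\|_{\rm op}\le1-\kappa$.

Write $x_t^*$ for the fixed point of $F_t$. We place the origin at the learner's initial guess.

**Observations.** At round $t$, the learner predicts $\widehat x_t$ and then queries each of $q$ streams once. Stream $i$ answers a query $x$ with $F_t(x)+\xi^i_{t+1}$.

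**Assumption 2 (Independent streams of correlated noise).** The sequences $\xi^1,\dots,\xi^q$ are independent. There are $\sigma>0$ and $\tau\ge1$ such that $\mathbb E\xi^i_t=0$, $\mathbb E\|\xi_t^i\|^2\le\sigma^2$, and, for all deterministic matrices $C_t$,

$$
\mathbb E\Big\|\sum_t C_t\xi^i_{t}\Big\|^2\le\tau\sigma^2\sum_t\|C_t\|_{\rm op}^2 .
$$

For each stream, this is the noise assumption of Khodadadian (2026). The streams may have different laws.

**Tracking objective.** The error and the $p$-variation are

$$
\mathcal E_T=\sum_{t=1}^T\mathbb E\|\widehat x_t-x_t^*\|^2,\qquad
V_p=\Big(\sum_{t<T}\|x_{t+1}^*-x_t^*\|^p\Big)^{1/p},\qquad 0<p\le2 .
$$

Thus $V_2^2$ is the squared variation and $V_1$ is the path length. Smaller $p$ describes movement concentrated in fewer jumps. For a budget $V$, set

$$
\nu^2=\frac{\tau\sigma^2}{\kappa^2},\qquad r=\min\{p,1\},\qquad
\beta=\max\Big\{1,\,3-\frac2p\Big\},\qquad S=\frac{V^2T^\beta}{\nu^2}.
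$$

Our rates have the form $\nu^2S^{e}$, with exponent

$$
\boxed{\,e(p,j)=\max\Big\{\frac r{r+2},\ \frac1{1+j\beta}\Big\},\qquad j=0,1,2,\dots\,}
$$

For integer $j$, the first entry attains the maximum exactly when $pj\ge2$. For $1\le p\le2$, that entry is the exponent $1/3$ familiar from independent Gaussian noise. At the other extreme, $e(p,0)=1$, and $\nu^2S$ bounds the error of a correctly initialized learner that never moves.

Throughout, $K=\lceil\log_2T\rceil$, and $C$ denotes a constant that depends only on $q$.

## 4 Main results

### 4.1 Tracking with a known variation budget

Each stream runs its own *pilot* recursion with stepsize one:

$$
y_1^i=0,\qquad y_{t+1}^i=F_t(y_t^i)+\xi_{t+1}^i. \tag{1}
$$

The vector $y^i_t$ is available before the prediction at round $t$. For a sequence $z$, let $(\mathsf L_kz)_t$ be the average of its last $\min\{2^k,t\}$ terms up to $z_t$. With $\mathsf D_k=\mathsf L_k-\mathsf L_{k+1}$, we have

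$$
z=\mathsf L_Kz+\sum_{k=0}^{K-1}\mathsf D_kz. \tag{2}
$$

Given $j$ streams, put $Z^i_{k,t}=(\mathsf D_ky^i)_t$. We retain a difference from the first stream only if all the others agree that it is large:

$$
U_{k,t}(\lambda)=Z^1_{k,t}\prod_{i=2}^j\mathbf 1\{\|Z^i_{k,t}\|>\lambda\}. \tag{3}
$$

Let $N_k=T2^{-k}$ and $R=\max\{1,S^{e(p,j)}\}$. The tuned tracker is

$$
\widehat x_t=(\mathsf L_Ky^1)_t+\sum_{k<K}\widehat\delta_{k,t},\qquad
\widehat\delta_{k,t}=
\begin{cases}
Z^1_{k,t},&N_k\le R,\\
U_{k,t}(\lambda_k),&R<N_k\le R^j,\\
0,&N_k>R^j,
\end{cases} \tag{4}
$$

where $\lambda_k^2=\nu^22^{-k}(N_k/R)^{1/(j-1)}$. The middle case is empty when $j=1$.

**Theorem 1 (Tuned tracking bound).** Suppose Assumptions 1 and 2 hold and $V_p\le V$. The tracker (4) with $j=q$ satisfies

$$
\mathcal E_T\le CK^2\Big(\nu^2S^{e(p,q)}+\nu^2+\frac{V^2}{\kappa^\beta}+\frac{\|x_1^*\|^2}{\kappa}\Big).
$$

The last two terms are the lag of the pilots. The bound depends neither on the dimension nor on how quickly the matrices change.

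### 4.2 Limits on tracking and adaptation

Fix $d,p,q,\kappa,\sigma,\tau$. For a given algorithm, let $\mathfrak R(V)$ be the supremum of $\mathcal E_T$ over all instances that satisfy Assumptions 1 and 2, $x_1^*=0$, and $V_p\le V$.

**Theorem 2 (Lower bounds).** There are $c,S_0>0$, depending only on $p$ and $q$, such that the following hold for every randomized algorithm and every $V$ with $S\ge S_0$.

(a) $\ \mathfrak R(V)\ge c\,\nu^2S^{e(p,q)}-\tau^\beta V^2$.

(b) If $\mathfrak R(0)\le\rho\nu^2$ for some $\rho\ge1$, then

$$
\mathfrak R(V)\ge c\,\nu^2\big(S/\rho^{\beta}\big)^{e(p,q-1)}-\tau^\beta V^2 .
$$

Both bounds remain true if the learner knows the matrices and the noise law, and receives all observations before predicting.

The shift from $q$ to $q-1$ has a simple source. Divide time into $N$ blocks. The covariance bound allows one stream to imitate, with probability about $1/B$, a target movement of energy $B\nu^2$ on a given block. All streams do so together with probability about $B^{-q}$. A learner that follows such movements therefore pays about $NB^{1-q}\nu^2$ when the target is motionless. A tuned learner can afford $B\nu^2$, which permits $N\approx B^q$. An adaptive learner can afford only about $\nu^2$, which permits $N\approx B^{q-1}$.

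For one stream, part (b) is a converse to the tracking bound of Khodadadian (2026) that holds at all variation levels at once.

**Corollary 3 (One stream gives no advantage over a constant stepsize).** Let $q=1$ and $p=2$. Given any algorithm, define $\eta$ by $\mathfrak R(0)=\eta\tau\sigma^2T/\kappa$. There is a universal $c'>0$ such that, if $1/T\le\eta\kappa\le c'/\tau$, then

$$
\mathfrak R(\sqrt W)\ge c'\Big(\frac{\eta\tau\sigma^2T}{\kappa}+\frac{W}{\eta^2\kappa^2}\Big)\qquad\text{for every }W\ge0 .
$$

For $\eta\le1$, the expression in parentheses is an upper bound on the error of the constant stepsize $\eta$ (Khodadadian, 2026).

### 4.3 Adaptation without target validation

We use $q-1$ streams to form the terms that could appear in (4). The last stream determines how to combine them.

> **Algorithm 1.** Inputs: $T$ and $q\ge2$. At each round $t$:
>
> 1. Let $X_t:\mathbb R^J\to\mathbb R^d$ have as columns $(\mathsf L_Ky^1)_t$, the vectors $Z^1_{k,t}$, and the vectors $U_{k,t}(2^l)$ from (3) with $j=q-1$. Here $0\le k<K$ and $l=-2K,\dots,2K$, so $J=1+K(4K+2)$.
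> 2. Compute
> $$w_t=\arg\min_{w\in\mathbb R^J}\Big\{T^{-2}|w|^2+\sum_{s\le t}\|X_sw-y_s^q\|^2\Big\}.$$
> 3. Predict $\widehat x_t=X_tw_t$, and update the pilots by (1).

Given the first $q-1$ streams, the prediction is linear in the last one. A covariance bound therefore controls its error, whatever form the temporal dependence takes.

**Theorem 4 (Adaptive tracking bound).** Suppose Assumptions 1 and 2 hold and $T^{-1}\le\nu\le T$. Simultaneously for all $p\in(0,2]$ and all $V\ge V_p$, Algorithm 1 satisfies

$$
\boxed{\ \mathcal E_T\le CK^2\Big(\nu^2S^{e(p,q-1)}+K\nu^2+\frac{V^2}{\kappa^\beta}+\frac{\|x_1^*\|^2}{\kappa}\Big).\ }
$$

The algorithm uses none of $p,V,\kappa,\sigma,\tau$, and the targets need not lie in a bounded set. With $q=2$, the leading term for squared variation $W$ is $(\tau\sigma^2T)^{2/3}W^{1/3}\kappa^{-4/3}$, which is the tuned rate of Khodadadian (2026).

**Corollary 5 (Adaptation costs exactly one stream).** Fix $p,q,\kappa,\sigma,\tau$ and let $T\to\infty$. Let $V=V(T)$ satisfy $S\ge S_0$ and $V^2\le\nu^2S^{e(p,q)}K^{-9}$. Up to factors polylogarithmic in $T$,

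$$
\inf_{\text{all algorithms}}\mathfrak R(V)\asymp\nu^2S^{e(p,q)},\qquad
\inf_{\text{algorithms with }\mathfrak R(0)\le K^4\nu^2}\mathfrak R(V)\asymp\nu^2S^{e(p,q-1)} .
$$

The second rate is attained for all $p$ and $V$ by one algorithm: Algorithm 1 if $q\ge2$, and $\widehat x_t\equiv0$ if $q=1$.

The conditions hold for every fixed $V>0$ once $T$ is large. The table lists the rates for $\nu=1$.

| Variation | 1 stream, adaptive | 1 tuned or 2 adaptive | 2 tuned or 3 adaptive | 3 tuned or 4 adaptive |
|---|---|---|---|---|
| $p=2$ | $T^2V^2$ | $T^{2/3}V^{2/3}$ | $T^{2/3}V^{2/3}$ | $T^{2/3}V^{2/3}$ |
| $p=1$ | $TV^2$ | $T^{1/2}V$ | $T^{1/3}V^{2/3}$ | $T^{1/3}V^{2/3}$ |
| $p=2/3$ | $TV^2$ | $T^{1/2}V$ | $T^{1/3}V^{2/3}$ | $T^{1/4}V^{1/2}$ |

**Occasional validation is not enough.** The next result shows that the one-stream obstruction persists for bounded targets, even when some target observations are available.

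**Proposition 6 (Validation cost with one stream).** Let $d=q=1$, $\kappa=\sigma=\tau=1$, $x_1^*=0$, and $|x_t^*|\le1$. Allow the learner at most $n$ conditionally unbiased observations of the current target, with values in $[-1,1]$, at rounds of its choice. Suppose it guarantees

$$
\mathcal E_T\le\Gamma\,T^{2/3}V_2^{2/3}+\varrho
$$

on every such instance, where $\Gamma\ge1$ and $\varrho\ge0$. Then $\varrho\ge c\,\Gamma^{-3/2}T/(n+1)-1$ for a universal $c>0$.

With two streams and $n=0$, Theorem 4 gives $\Gamma=O(\log^2T)$ and $\varrho=O(\log^3T)$ in the same setting.

### 4.4 Applications and extensions

Appendix E applies Algorithm 1 to tabular policy evaluation with arbitrary changes in rewards and transitions. Appendix F allows correlated noise in the matrices as well. It obtains the exponents $e(p,q-1)$ for temporal-difference (TD) fixed points from $q$ independent trajectories of a changing environment.

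## 5 Discussion and comparison with prior work

The question of Khodadadian (2026) has a negative answer for one stream and a positive answer for two. The adaptive method of that paper uses $O(\log T)$ operator evaluations and one target observation per round, and needs a known bounded set containing the targets. Algorithm 1 reaches the same leading rate, up to logarithms, with two operator evaluations. With three, it also reaches the path-length rate that Baby and Wang (2019) obtain for direct scalar observations under independent sub-Gaussian noise.

The streams must be kept separate. A learner that sees only their average is subject to the one-stream lower bounds, with $\sigma/q$ in place of $\sigma$, because all streams but one may be noiseless.

The results have three limitations. The constants may depend exponentially on $q$, and the logarithmic factors are not optimized. The bounds match only while $V^2\max\{\tau,1/\kappa\}^\beta$ is below the leading term; for the tuned squared-variation rate, this is the range of Khodadadian (2026) up to constants. Finally, the hard noise has rare excursions lasting much longer than $\tau$. The lower bounds describe expected error under the covariance assumption, and need not hold for Gaussian noise or for noise with a known short mixing time.

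**AI use statement.** This manuscript, including its proofs, was written by an AI system.

## Appendix roadmap

Appendix A treats the pilots, the agreement rule, and the regression step. Appendices B, C, and D prove the tuned, lower, and adaptive bounds. Appendices E and F contain the applications.

## A Preliminary lemmas

For a random sequence $z$, write $\|z\|_T^2=\sum_{t\le T}\mathbb E\|z_t\|^2$. Let $\Delta_t=\|x^*_{t+1}-x^*_t\|$ for $1\le t<T$, and $\Delta_t=0$ otherwise. Since $\beta/2+1/\max\{p,1\}=3/2$, Young's convolution inequality gives, for any sequence $g$,

$$
\|g*\Delta\|_{\ell_2}\le\|g\|_{\ell_{2/\beta}}V_p. \tag{5}
$$

Monotonicity of the $\ell_p$ norms and Hölder's inequality give

$$
V_1^2\le V_r^2\le T^{\beta-1}V_p^2\le\nu^2S/T\qquad\text{whenever }V_p\le V. \tag{6}
$$

**Lemma 7 (Pilot recursions).** We have $y_t^i=m_t+n_t^i$, where $m$ is deterministic, $m_1=0$, and the sequences $n^i$ are independent and centered. For deterministic scalars $h_t$ and vectors $v_t$,

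$$
\mathbb E\Big\|\sum_th_tn_t^i\Big\|^2\le\nu^2\sum_th_t^2,\qquad
\mathbb E\Big(\sum_t\langle v_t,n_t^i\rangle\Big)^2\le\nu^2\sum_t\|v_t\|^2. \tag{7}
$$

Moreover,

$$
\Lambda:=\|m-x^*\|_T^2\le\frac{2\|x_1^*\|^2}{\kappa}+\frac{2V_p^2}{\kappa^\beta}. \tag{8}
$$

*Proof.* Set $m_{t+1}=F_t(m_t)$. Then $n^i_t=\sum_{s<t}M_{t-1}\cdots M_{s+1}\xi^i_{s+1}$. In $\sum_tC_tn_t^i$, the coefficient of $\xi^i_{s+1}$ has norm at most $\sum_{t>s}(1-\kappa)^{t-s-1}\|C_t\|_{\rm op}$. By Young's inequality, the squares of these norms sum to at most $\kappa^{-2}\sum_t\|C_t\|_{\rm op}^2$. Assumption 2 gives (7) on taking $C_t=h_tI$, or $C_t=u\langle v_t,\cdot\rangle$ with $\|u\|=1$.

Next, $m_{t+1}-x^*_{t+1}=M_t(m_t-x_t^*)-(x^*_{t+1}-x^*_t)$, so

$$
\|m_t-x_t^*\|\le(1-\kappa)^{t-1}\|x_1^*\|+\sum_{s<t}(1-\kappa)^{t-s-1}\Delta_s .
$$

For $a\ge1$, the sequence $((1-\kappa)^k)_{k\ge0}$ has $\ell_a$ norm at most $\kappa^{-1/a}$. Inequality (5) now gives (8). ∎

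**Lemma 8 (Agreement rule).** Let $Z^1,\dots,Z^j$ be independent, with $\mathbb E\|Z^i-\delta\|^2\le v^2$ for a deterministic vector $\delta$ and some $v>0$. For $\lambda\ge v$, let $U=Z^1\prod_{i\ge2}\mathbf 1\{\|Z^i\|>\lambda\}$. Then

$$
\mathbb E\|U-\delta\|^2\le C_j\Big(\min\{\|\delta\|^2,\lambda^2\}+v^2(v/\lambda)^{2j-2}\Big).
$$

*Proof.* Let $\alpha$ be the probability that all the indicators equal one. By independence, the error is at most $\alpha v^2+(1-\alpha)\|\delta\|^2$. There are three cases.

- If $\|\delta\|\le\lambda/2$, Chebyshev's inequality gives $\alpha\le(4v^2/\lambda^2)^{j-1}$.
- If $\lambda/2<\|\delta\|\le2\lambda$, the error is at most $5\lambda^2$.
- If $\|\delta\|>2\lambda$, then $1-\alpha\le4(j-1)v^2/\|\delta\|^2$, so the error is at most $4j\lambda^2$.

In the last two cases, $\lambda^2\le4\min\{\|\delta\|^2,\lambda^2\}$. ∎

**Lemma 9 (Regression against an independent stream).** Let $y=m+n$, where $m$ is deterministic and $n$ is centered and satisfies (7). Let $X_t:\mathbb R^J\to\mathbb R^d$ be random linear maps, jointly independent of $n$, with columns $X_t^{(l)}$. For $\epsilon>0$, put

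$$
G_t=\epsilon I+\sum_{s\le t}X_s^\top X_s,\qquad \widehat x_t=X_tG_t^{-1}\sum_{s\le t}X_s^\top y_s,
$$

where $\top$ denotes the adjoint. Then, for every $w\in\mathbb R^J$,

$$
\|\widehat x-m\|_T^2\le\|Xw-m\|_T^2+\epsilon|w|^2+\nu^2J\log\Big(1+\epsilon^{-1}\max_l\|X^{(l)}\|_T^2\Big).
$$

*Proof.* Condition on $X$. Write $\widehat x_t=X_t\bar w_t+X_tG_t^{-1}g_t$, where $g_t=\sum_{s\le t}X_s^\top n_s$ and $\bar w_t$ minimizes

$$
Q_t(w)=\epsilon|w|^2+\sum_{s\le t}\|X_sw-m_s\|^2 .
$$

Since $g_t$ is centered, the error splits into squared bias and variance. The squared bias satisfies

$$
\|X_t\bar w_t-m_t\|^2=Q_t(\bar w_t)-Q_{t-1}(\bar w_t)\le\min Q_t-\min Q_{t-1},
$$

so its sum over $t$ is at most $Q_T(w)$.

By (7), $\mathbb E[g_tg_t^\top\mid X]\preceq\nu^2G_t$. The variance at time $t$ is therefore at most

$$
\nu^2\operatorname{tr}\big(G_t^{-1}(G_t-G_{t-1})\big)\le\nu^2\log\frac{\det G_t}{\det G_{t-1}},
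$$

where we applied $1-a\le-\log a$ to the eigenvalues of $G_t^{-1}G_{t-1}$. The right-hand sides sum to $\nu^2\log\det(G_T/\epsilon)\le\nu^2J\log(\operatorname{tr}G_T/(J\epsilon))$. Average over $X$ and apply Jensen's inequality. ∎

## B Proof of the tuned upper bound

We state the estimate at a single scale in a form that also serves Appendix F. Define

$$
a_{k,t}=\sum_{t-2^{k+1}<s<t}\Delta_s .
$$

**Proposition 10 (One scale).** Fix $k<K$, and let $(\Delta_s)_{1\le s<T}$ be nonnegative with $\|\Delta\|_{\ell_p}\le V$. Suppose that, for each $t$, the vectors $Z^1_{k,t},\dots,Z^j_{k,t}$ are independent. Suppose also that deterministic vectors $\delta_{k,t}$ and numbers $g_t\ge0$ satisfy

$$
\mathbb E\|Z^i_{k,t}-\delta_{k,t}\|^2\le\nu^22^{-k},\qquad
\|\delta_{k,t}\|\le a_{k,t}+g_t,\qquad \sum_tg_t^2\le4\Lambda .
$$

Then the rule (4) satisfies $\|\widehat\delta_k-\delta_k\|_T^2\le C_j(\nu^2R+\Lambda)$. The same holds with any deterministic threshold in $[\lambda_k,2\lambda_k]$.

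*Proof.* Write $N=N_k$. Inequality (5) gives the first bound below. Subadditivity of $x\mapsto x^r$ and (6) give the second:

$$
\sum_ta_{k,t}^2\le4\nu^2SN^{-\beta},\qquad
\sum_ta_{k,t}^r\le\frac{2T}N\Big(\frac{\nu^2S}T\Big)^{r/2}. \tag{9}
$$

The definition of $R$ gives

$$
S\le R^{(r+2)/r},\qquad S\le R^{1+j\beta}. \tag{10}
$$

If $N\le R$, the error is at most $T\nu^22^{-k}\le\nu^2R$. If $N>R^j$, it is at most $8\nu^2SN^{-\beta}+8\Lambda\le8\nu^2R+8\Lambda$.

Now let $R<N\le R^j$, so that $j\ge2$. Put $u^2=(N/R)^{1/(j-1)}$. Then $u\ge1$ and $\lambda_k^2=u^2\nu^2N/T$. For $\lambda\in[\lambda_k,2\lambda_k]$,

$$
\min\{\|\delta_{k,t}\|^2,\lambda^2\}\le2\lambda^{2-r}a_{k,t}^r+2g_t^2 .
$$

Summing Lemma 8 over $t$ and using (9), we obtain

$$
\|\widehat\delta_k-\delta_k\|_T^2\le C_j\Big(\nu^2u^{2-r}(S/N)^{r/2}+\nu^2Nu^{2-2j}+\Lambda\Big).
$$

Here $Nu^{2-2j}=R$. The quantity $u^{2-r}(S/N)^{r/2}$ is a constant times a power of $N$, so its maximum on $[R,R^j]$ is at an endpoint.

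At $N=R$, it equals $(S/R)^{r/2}$, which is at most $R$ by (10). At $N=R^j$, it equals $R(S/R^{j+1})^{r/2}$, so it suffices to show that $S\le R^{j+1}$. For $p\le1$, this is the second inequality in (10). For $p>1$, the first inequality gives $S\le R^3\le R^{j+1}$. ∎

**Proof of Theorem 1.** Take $\delta_k=\mathsf D_km$. The difference $(\mathsf D_kz)_t$ vanishes for $t\le2^k$. Otherwise, its weights are supported on the last $2^{k+1}$ indices and are at most $2^{-k}$ in absolute value. Their squares sum to $2^{-k}-1/\min\{2^{k+1},t\}$. The variance condition of Proposition 10 thus follows from (7).

Two averages of targets in the same window differ by at most the path length of that window, so $\|(\mathsf D_kx^*)_t\|\le a_{k,t}$. With $g_t=\|(\mathsf D_k(m-x^*))_t\|$, Young's inequality gives $\sum_tg_t^2\le4\Lambda$. Proposition 10 therefore applies at every scale.

Finally, (7) gives $\|\mathsf L_Kn^1\|_T^2\le\nu^2\sum_{t\le T}1/t\le2K\nu^2$. By (2) and the triangle inequality, the tracker (4) satisfies

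$$
\|\widehat x-m\|_T^2\le C_jK^2(\nu^2R+\Lambda). \tag{11}
$$

Now use $\mathcal E_T\le2\|\widehat x-m\|_T^2+2\Lambda$ and (8). ∎

## C Proofs of the lower bounds

### C.1 Reduction to a sequence experiment

Following Khodadadian (2026), take $F_t(x)=(1-\kappa)x+\kappa\theta_t$. Whatever the query, a response is equivalent to $z^i_t=\theta_t+\xi^i_{t+1}/\kappa$. We give the learner all these values. We describe scalar instances; for $d>1$, multiply the target and the noise by a fixed unit vector.

### C.2 Blocks and rare excursions

Fix $B\ge2q$ and an integer $1\le N\le T/(4\tau)$. Form $N$ consecutive blocks of length $\ell=\lfloor T/N\rfloor\ge\max\{4,3\tau\}$. Define a bump $\psi$ on the indices $0,\dots,\ell-1$ as follows.

- For $p\le1$, it is zero at both ends and equal to $h$ elsewhere.
- For $p>1$, it is $\psi_s=h\sin(\pi s/(\ell-1))$.

Choose $h$ so that $\sum_s\psi_s^2=B\nu^2$. This gives $h^2=B\nu^2/(\ell-2)$ in the first case and $h^2=2B\nu^2/(\ell-1)$ in the second. The squared $p$-variation equals $2^{2/p}h^2$ in the first case and is at most $\pi^2h^2(\ell-1)^{2/p-2}$ in the second. With $c_p=\max\{80,2^{2+2/p}\}$, it follows that

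$$
h^2\le3B\nu^2/\ell,\qquad V_p(\psi)^2\le c_pB\nu^2(N/T)^\beta. \tag{12}
$$

Let $\psi^b$ be the copy of $\psi$ on block $b$. Define the noise by

$$
\xi^i_{t+1}=\kappa\sum_{b=1}^N\varepsilon^i_b\psi^b_t ,
$$

where the $\varepsilon_b^i$ are independent, equal $+1$ and $-1$ with probability $1/(2B)$ each, and are zero otherwise.

This noise is centered, and its variance is at most $\kappa^2h^2/B\le3\tau\sigma^2/\ell\le\sigma^2$. Cauchy–Schwarz on each block gives

$$
\mathbb E\Big\|\sum_tC_t\xi^i_{t+1}\Big\|^2\le\frac{\kappa^2}B\,B\nu^2\sum_t\|C_t\|_{\rm op}^2=\tau\sigma^2\sum_t\|C_t\|^2_{\rm op}.
$$

Hence Assumption 2 holds.

**Lemma 11 (Simultaneous excursions).** Under this noise, let $\mathcal E(\theta)$ be the error of a given estimator at target $\theta$. Then

$$
\frac{(2B)^q}{N}\,\mathcal E(0)+2\max_b\mathcal E(\psi^b)\ge\frac{B\nu^2}2, \tag{13}
$$

$$
\max_{u\in\{0,1\}^N}\mathcal E\Big(\sum_bu_b\psi^b\Big)\ge\frac{NB\nu^2}{4(2B)^q}. \tag{14}
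$$

*Proof.* Let $O_b$ be the event that every stream shows exactly $\psi$ on block $b$. Its probability is $(2B)^{-q}$ under target $0$, and $(1-1/B)^q\ge1/2$ under target $\psi^b$. The other blocks are independent of block $b$ and have the same law under both targets. Conditional on $O_b$, the data therefore have the same law in the two cases.

Under this common conditional law, let $\alpha_b$ and $\alpha_b'$ be the expected squared distances on block $b$ from the estimate to $0$ and to $\psi$. Then $\alpha_b+\alpha'_b\ge B\nu^2/2$, while

$$
\mathcal E(0)\ge(2B)^{-q}\sum_b\alpha_b,\qquad \mathcal E(\psi^b)\ge\alpha_b'/2 .
$$

Averaging over $b$ proves (13).

For (14), draw $u$ uniformly. The blocks remain independent, so the law of the data given $O_b$ and $u_b$ does not depend on $u_b$. Define $\alpha_b,\alpha_b'$ under this law. The average error on block $b$ is at least $\frac12(2B)^{-q}(\alpha_b+\alpha_b')$. Summing over $b$ proves (14). ∎

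### C.3 Completion of the proofs

**Proof of Theorem 2.** Set $S_0=2qc_p$. We establish the two entries of the exponent separately.

*Many bumps.* We claim that

$$
\mathfrak R(V)\ge c\nu^2S^{r/(r+2)}-\tau^\beta V^2. \tag{15}
$$

Take $B=2q$ and $N=\lfloor(S/S_0)^{r/(r+2)}\rfloor\ge1$. Suppose first that $N\le T/(4\tau)$. Each bump vanishes at the ends of its block, so the $p$th powers of the variations add. Since $2/p+\beta=(r+2)/r$, inequality (12) shows that every target in (14) satisfies

$$
V_p^2\le S_0N^{(r+2)/r}\nu^2T^{-\beta}\le V^2 .
$$

Thus (14) proves the claim.

If $N>T/(4\tau)$, put $N_1=S^{r/(r+2)}\ge N$. Since $2/r\ge\beta$, we have $\nu^2N_1=\nu^2SN_1^{-2/r}\le(4\tau)^\beta V^2$. In this case (15) is trivial for $c\le1/16$.

*One bump.* Suppose $\mathfrak R(0)\le\rho\nu^2$. Define

$$
B_0=(S/\rho^\beta)^{1/(1+(q-1)\beta)},\qquad N_0=\rho B_0^{q-1},
$$

so that $B_0N_0^\beta=S$. We claim that

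$$
\mathfrak R(V)\ge c\nu^2B_0-\tau^\beta V^2. \tag{16}
$$

Take $B=B_0/(256c_p)$. If $B<2q$, then $B_0$ is bounded by a constant and (16) follows from (15). Otherwise $N_0\ge1$, and we take $N=\lceil8N_0\rceil\le16N_0$.

If $N>T/(4\tau)$, then $\nu^2B_0=\nu^2SN_0^{-\beta}\le(64\tau)^\beta V^2$, and (16) is trivial for $c\le64^{-2}$. If $N\le T/(4\tau)$, then $c_pBN^\beta\le S$, so each $\psi^b$ has $p$-variation at most $V$ by (12). Moreover, $N\ge8\rho(2B)^{q-1}$, so the first term of (13) is at most $B\nu^2/4$. Hence $\mathfrak R(V)\ge B\nu^2/8$, which proves (16).

*Conclusion.* Part (b) follows from (15) when $e(p,q-1)=r/(r+2)$, and from (16) otherwise. For part (a), take $\rho=S^{1/(1+q\beta)}$. Either $\mathfrak R(V)\ge\mathfrak R(0)>\rho\nu^2$, or (16) applies with $B_0=\rho$. Combine this with (15). ∎

**Proof of Corollary 3.** Here $\mathfrak R(0)=\rho\nu^2$ with $\rho=\eta\kappa T\ge1$, and $\nu^2S/\rho^2=W/(\eta\kappa)^2$. If $S\ge S_0$, Theorem 2(b) gives

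$$
\mathfrak R(\sqrt W)\ge\frac{cW}{(\eta\kappa)^2}-\tau^2W\ge\frac{cW}{2(\eta\kappa)^2}
$$

for small enough $c'$. If $S<S_0$, then $W/(\eta\kappa)^2\le S_0\mathfrak R(0)$. In both cases, conclude using $\mathfrak R(\sqrt W)\ge\mathfrak R(0)$. ∎

**Proof of Proposition 6.** Set

$$
L=\lceil(384\Gamma)^{3/2}\rceil,\qquad h^2=\frac1{16(n+1)},\qquad \ell=\frac L{h^2}.
$$

If $\ell>T$, the claim is trivial for small $c$. Otherwise, use $\lfloor T/\ell\rfloor$ sine bumps of height $h$ and length $\ell$. For a sign vector $u$, put $\theta^u=\sum_bu_b\psi^b$. Its increments are at most $4h/\ell$, so

$$
\sum_t(\theta^u_t)^2\ge\frac{h^2T}8,\qquad T^{2/3}V_2(\theta^u)^{2/3}\le3h^2TL^{-2/3}.
$$

With probability $1/L$, let the noise equal $\theta^{u'}$ for a uniformly random sign vector $u'$. Otherwise let it vanish. It is centered and bounded by one, and it satisfies Assumption 2 because $h^2\ell/L=1$. Let the validation observations be independent signs with mean $x_t^*$.

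For fixed $u$, compare target $0$ and noise $\theta^u$ with target $\theta^u$ and no noise. The operator responses coincide. Each validation observation contributes at most $h^2$ to the Kullback–Leibler divergence of the second transcript from the first. By the chain rule and Pinsker's inequality, their total variation distance is at most $1/4$. The two conditional errors therefore sum to at least $\frac38\sum_t(\theta_t^u)^2\ge h^2T/32$. Averaging over $u$ gives

$$
\frac{h^2T}{32}\le L\,\mathcal E(0)+2\max_u\mathcal E(\theta^u)\le(L+2)\varrho+6\Gamma L^{-2/3}h^2T .
$$

The last term is at most $h^2T/64$. Thus $\varrho\ge h^2T/(64(L+2))$. ∎

## D Proof of the adaptive result

**Proof of Theorem 4.** Fix $p$ and $V$, and take $j=q-1$ in the definition of $R$. Every threshold used in (4) lies in $[\nu T^{-1/2},\nu T^{1/2}]\subseteq[T^{-2},T^2]$. Rounding it up to a power of two gives a threshold used by Algorithm 1. By Proposition 10 and the proof of (11), some deterministic $w\in\{0,1\}^J$ satisfies

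$$
|w|^2\le K+1,\qquad\|Xw-m\|_T^2\le CK^2(\nu^2R+\Lambda).
$$

We apply Lemma 9 with $y=y^q$ and $\epsilon=T^{-2}\le\nu^2$. It remains to bound its logarithmic term.

Since $m_1=0$, we have $\|x_1^*\|^2\le\Lambda$, and hence $\|m_t\|\le2\sqrt\Lambda+V_1$. By (6) and (7), $\mathbb E\|y_t^1\|^2\le C(\Lambda+\nu^2S+\nu^2)$. Each column of $X_t$ has second moment at most $4\max_s\mathbb E\|y^1_s\|^2$. Using $\nu\le T$, the logarithm in Lemma 9 is at most

$$
\log\big(1+CT^5(1+S+\Lambda/\nu^2)\big)\le CK+\log(1+S)+\Lambda/\nu^2 .
$$

By (10), $\log(1+S)\le CR$. Since $J\le7K^2$, we conclude that

$$
\mathcal E_T\le2\|\widehat x-m\|_T^2+2\Lambda\le CK^2(\nu^2R+K\nu^2+\Lambda). \tag{17}
$$

Substituting (8) proves the theorem. ∎

Inequality (17) uses only the decomposition in Lemma 7 and the bounds (7). It holds for any pilots with these properties.

**Proof of Corollary 5.** The upper bounds follow from Theorems 1 and 4, and Theorem 4 gives $\mathfrak R(0)\le CK^3\nu^2\le K^4\nu^2$ for large $T$. When $q=1$, the zero predictor has $\mathfrak R(0)=0$ and $\mathfrak R(V)\le\nu^2S$ by (6).

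For the lower bounds, apply Theorem 2 with $\rho=K^4$. This loses a factor of at most $\rho^2=K^8$, and the condition on $V$ makes the term $\tau^\beta V^2$ negligible. ∎

## E Application to tabular policy evaluation

### E.1 Model and guarantee

Consider a deterministic sequence of finite Markov reward processes $(P_t,r_t,\gamma)$, with sampled rewards in $[-1,1]$ and value functions $v_t^*$. Put $H=1/(1-\gamma)$. No relation among the transition matrices is assumed.

At each round, draw $q$ fresh independent reward and next-state pairs $(R^i_{t,s},s'^{\,i}_{t,s})$ from every state $s$. Run the pilots

$$
y^i_1=0,\qquad y^i_{t+1}(s)=R^i_{t,s}+\gamma\,y_t^i(s'^{\,i}_{t,s}).
$$

Apply the smoothing and regression steps of Algorithm 1 separately to each state. Let $V_p(s)$ be the $p$-variation of $v^*_t(s)$, and let $V_{p,\infty}$ be that of $v_t^*$ in the supremum norm.

**Corollary 12 (Adaptive tabular evaluation).** If $q\ge2$ and $2H^3\le T^2$, then, for every state $s$ and every $p\in(0,2]$,

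$$
\sum_t\mathbb E\big(\widehat v_t(s)-v_t^*(s)\big)^2\le CK^2\Big[H^3\Big(\frac{V_p(s)^2T^\beta}{H^3}\Big)^{e(p,q-1)}+KH^3+H^\beta V_{p,\infty}^2\Big].
$$

For $q=p=2$, average this bound over any distribution $\mu$. Jensen's inequality gives the leading term $H^2T^{2/3}W^{1/3}$, where $W$ is the squared variation in $L_2(\mu)$. The corresponding term in Khodadadian (2026) is of order $H^{8/3}T^{2/3}W^{1/3}$. That result uses $1+H$ expected calls per state and round, and a known common invariant distribution.

### E.2 Proof

By induction, $|y_t^i(s)|\le H$. The mean $m_t=\mathbb Ey^i_t$ satisfies $m_{t+1}=r_t+\gamma P_tm_t$. For $n_t=y^i_t-m_t$, the conditional mean of $n_{t+k}$ given the samples before round $t$ is $\gamma^kP_{t+k-1}\cdots P_tn_t$. Each coordinate of $n_t$ has variance at most $H^2$, and the matrix product is stochastic. Therefore

$$
|\mathbb E\,n_t(s)n_{t+k}(s)|\le\gamma^kH^2 .
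$$

Since $\sum_{k\in\mathbb Z}\gamma^{|k|}\le2H$, the scalar sequence $n_t(s)$ satisfies (7) with $\nu^2=2H^3$. The proof of (8) applies in the supremum norm with $\kappa=1/H$, and gives $\Lambda\le2H^3+2H^\beta V_{p,\infty}^2$. Substitute these bounds into (17). ∎

## F Random matrices and changing trajectories

### F.1 Model and guarantee

In this appendix the norm is Euclidean. The targets solve $A_tx_t^*=b_t$, where, for some $\kappa\in(0,1]$,

$$
\langle A_tx,x\rangle\ge\kappa\|x\|^2\ \text{ for all }x,\qquad\|A_t\|_{\rm op}\le2,\qquad\|x_t^*\|\le1 .
$$

After the prediction at round $t$, stream $i$ reveals a random pair $(\widehat A^i_t,\widehat b^i_t)$. We assume that the errors $\zeta_t^i=(\widehat A_t^i-A_t,\widehat b_t^i-b_t)$, viewed in $\mathbb R^{d^2+d}$, satisfy Assumption 2 with $\tau\sigma^2\ge1$.

**Theorem 13 (Correlated matrix noise).** For $q\ge2$, there is an algorithm with inputs $T$ and $q$ such that, for every $p\in(0,2]$,

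$$
\mathcal E_T\le\frac{CK^9\tau\sigma^2}{\kappa^{6}}\Big[1+\Big(\frac{V_p^2T^\beta}{\tau\sigma^2}\Big)^{e(p,q-1)}\Big]+2V_p^2 .
$$

We do not claim that the power of $\kappa$ is optimal.

**TD fixed points along trajectories.** Suppose the kernels $P_t$ share an invariant distribution $\mu$, and each contracts mean-zero functions in $L_2(\mu)$ by a factor $\chi<1$. Each stream is an independent trajectory with $s_1\sim\mu$ and $s_{t+1}\sim P_t(\cdot\mid s_t)$. For features $\|\phi\|\le1$ and rewards $|R_t|\le1$, set

$$
\widehat A_t=\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)^\top,\qquad\widehat b_t=R_t\phi(s_t).
$$

Then $x_t^*$ is the TD fixed point of the current environment. Assume that the feature covariance is nonsingular and that the rewards are scaled so that $\|x^*_t\|\le1$. Cauchy–Schwarz shows that we may take $\kappa=(1-\gamma)\lambda_{\min}(\mathbb E_\mu\phi\phi^\top)$, and we may take $\sigma^2=5$.

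For $t>u$, conditioning on the history through $s_{u+1}$ gives

$$
|\mathbb E\langle C_u\zeta_u,C_t\zeta_t\rangle|\le\chi^{t-u-1}\sigma^2\|C_u\|_{\rm op}\|C_t\|_{\rm op}.
$$

Thus Assumption 2 holds with $\tau=1+2/(1-\chi)$. The algorithm needs neither $\mu$ nor $\chi$.

### F.2 Proof of Theorem 13

We replace the pilot averages by windowed least-squares TD estimates (Bradtke and Barto, 1996). We refit their weights at determinant-doubling times, as in Abbasi-Yadkori, Pál, and Szepesvári (2011).

Let $\Pi$ be projection onto the unit ball, and put $\bar\nu=12\sqrt\tau\sigma/\kappa^2$. All predictions will lie in the unit ball, so the bound is trivial if $\bar\nu>T$. Assume $\bar\nu\le T$.

*Local estimates.* With $+$ denoting the pseudoinverse, define

$$
\theta_{k,t}=\Pi\big((\mathsf L_kA)_t^{-1}(\mathsf L_kb)_t\big),\qquad
\widehat\theta^{\,i}_{k,t}=\Pi\big((\mathsf L_k\widehat A^i)_t^{+}(\mathsf L_k\widehat b^i)_t\big).
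$$

The inverse in the first expression has norm at most $1/\kappa$. Since $b_s=A_sx_s^*$, the vector being projected there has norm at most $2/\kappa$. Its distance from $x_t^*$ is at most $2/\kappa$ times the path length of the window. Hence $\theta_{0,t}=x_t^*$, and $\delta_{k,t}=\theta_{k,t}-\theta_{k+1,t}$ satisfies $\|\delta_{k,t}\|\le4a_{k,t}/\kappa$.

Let $z=\|(\mathsf L_k\zeta^i)_t\|$. If $z\le\kappa/2$, the empirical matrix has an inverse of norm at most $2/\kappa$, and

$$
\|\widehat\theta^{\,i}_{k,t}-\theta_{k,t}\|\le\frac2\kappa\Big(1+\frac2\kappa\Big)z\le\frac{6z}{\kappa^2}.
$$

If $z>\kappa/2$, the final bound still holds because the left side is at most $2$. Also, $\mathbb Ez^2\le\tau\sigma^2/\min\{2^k,t\}$.

Put $Z^i_{k,t}=\widehat\theta^{\,i}_{k,t}-\widehat\theta^{\,i}_{k+1,t}$. Both $Z^i_{k,t}$ and $\delta_{k,t}$ vanish for $t\le2^k$, so $\mathbb E\|Z^i_{k,t}-\delta_{k,t}\|^2\le\bar\nu^22^{-k}$ for all $t$.

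Form $X_t$ as in Algorithm 1 from these differences, with first column $\widehat\theta^{\,1}_{K,t}$. Every column has norm at most $2$. Apply Proposition 10 with noise level $\bar\nu$, increments $4\Delta_s/\kappa$, and $\Lambda=0$. Summing over scales as in (11), we obtain a deterministic $w^*\in\{0,1\}^J$ such that $E^2=\sum_t\|X_tw^*-x_t^*\|^2$ satisfies

$$
\mathbb EE^2\le CK^2\bar\nu^2\Big[1+\Big(\frac{V_p^2T^\beta}{\tau\sigma^2}\Big)^{e(p,q-1)}\Big]. \tag{18}
$$

*Fitting the weights.* Let $G_t=I+\sum_{s\le t}X_s^\top X_s$, and define

$$
\widehat f_t(w)=G_t^{-1/2}\sum_{s\le t}X_s^\top(\widehat A^q_sX_sw-\widehat b_s^q).
$$

Let $w_t$ minimize $|\widehat f_t|$ over $[0,1]^J$. Define $f_t$ in the same way with $(A_s,b_s)$, and set $Y_t=\sup_{w\in[0,1]^J}|\widehat f_t(w)-f_t(w)|$.

Condition on $X$. The affine map $\widehat f_t-f_t$ has $J+1$ vector coefficients, each with $J$ coordinates. Every coordinate is a linear functional of $\zeta^q$. Its squared weights sum to at most $4$, because $G_t^{-1/2}(\sum_{s\le t}X_s^\top X_s)G_t^{-1/2}\preceq I$ and the columns of $X_s$ have norm at most $2$. Assumption 2 therefore gives

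$$
\mathbb E[Y_t^2\mid X]\le4J(J+1)^2\tau\sigma^2. \tag{19}
$$

The same matrix inequality gives $|f_t(w^*)|\le2E$. The choice of $w_t$ then gives $|f_t(w_t)|\le2E+2Y_t$. For $v=w_t-w^*$,

$$
\kappa\sum_{s\le t}\|X_sv\|^2\le\big\langle G_t^{1/2}v,\ f_t(w_t)-f_t(w^*)\big\rangle\le|G_t^{1/2}v|\,(4E+2Y_t).
$$

Since $|v|^2\le\sqrt J\,|G_t^{1/2}v|$, it follows that

$$
|G_t^{1/2}(w_t-w^*)|\le\sqrt J+(4E+2Y_t)/\kappa. \tag{20}
$$

*Predictions.* Start an epoch at time $1$, and start a new one whenever $\det G_t$ exceeds twice its value at the start of the current epoch. If $t$ belongs to the epoch that starts at $t_0$, predict $\widehat x_{t+1}=\Pi(X_tw_{t_0})$. Set $\widehat x_1=0$.

The epochs depend only on $X$. Since $\det G_T\le(1+4T)^J$, there are at most $CK^3$ of them. Within an epoch, the eigenvalues of $G_{t_0}^{-1}G_t$ are at least one and have product at most two, so $G_t\preceq2G_{t_0}$. Hence

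$$
\sum_{t\text{ in the epoch}}\|X_t(w_{t_0}-w^*)\|^2\le2\,|G_{t_0}^{1/2}(w_{t_0}-w^*)|^2 .
$$

Sum over the epochs and use (19) and (20). Accounting for the first round and for the delay of one round, we obtain

$$
\mathcal E_T\le1+2V_2^2+CK^3\kappa^{-2}\big(\mathbb EE^2+J^3\tau\sigma^2\big).
$$

The theorem follows from (18), $J\le7K^2$, and $V_2\le V_p$. ∎
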